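# HOW OFTEN TO LEAVE THE SUPPORT: THE EXACT COVERAGE–EXPLORATION FRONTIER UNDER ENDOGENOUS CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator that kills jobs exceeding their budget never learns how much those jobs needed. A recent impossibility theorem shows that a rule which never allocates above the largest of its last $W$ observations eventually loses coverage. We determine the whole trade-off of which this is one endpoint. First, a rule that allocates above this maximum in a fraction $p$ of rounds has average coverage at most $(Wp^{1/W}-p)/(W-1)$, and a threshold rule attains the bound. Coverage $1-\alpha$ therefore costs an exploration rate of exactly $p^*(\alpha,W)$, which is asymptotic to $e^{-1}(1-\alpha)^W$. Second, we find the exploration rate needed to sustain any prescribed distribution of allocations. Third, one distribution-free rule covers at every round under exchangeability and explores $p^*T+O(\log T)$ times in expectation over $T$ rounds. The logarithmic term is necessary. We also give a sharp collapse criterion for growing windows and an exact formula for the coverage of randomly timed exploration.

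## 1. INTRODUCTION

A job that outgrows its memory limit is killed, and the log records the limit in place of the requirement. An allocator that learns from recent logs can therefore lower its ceiling at any time, but can raise it only by granting more than any recent record shows. We call such a round a *probe*.

The paper *Allocate Beyond What You See* [1] formalizes this loop. Its central result, Theorem 2, states that a rule which never probes after warm-up almost surely ends up below every positive coverage level. Its Theorem 3 gives a rule that probes and covers at every round, without a bound on how often it probes. For intermediate probe rates $p$, it sketches a scaling law in the product $pW$. This leaves open how much probing coverage requires. We answer that question exactly.

**Contributions.**

1. We extend the impossibility from rules that never probe to all rules, with an optimal bound at every probe rate and window length (Theorem 1, Section 4.1). The bound holds in expectation at every horizon and almost surely in the limit.
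2. We characterize the allocation laws that a given probe rate can sustain (Theorem 2, Section 4.2). We also determine how fast the window must grow to make continued probing unnecessary (Proposition 1, Section 4.3).
3. We show that distribution-free coverage needs $p^*T+\Theta(\log T)$ probes, compared with $p^*T+O(1)$ when the residual law is known (Theorem 3, Section 5.1).
4. We solve the loop with randomly timed probes (Proposition 2, Section 5.2). This gives a simple rule whose probe rate is within a factor 4 of optimal. It also shows that $pW$ does not govern the long-run coverage of the fixed-level quantile rule.

## 2. RELATED WORK

**Censoring feedback.** The closest work is [1], from which we take the model, the notion of support confinement, and the observation that the pool maximum cannot rise without a probe. Self-reinforcing underestimation is known as spiral-down in revenue management [2]. Censored exploration and inventory control are studied through convergence and regret in [3, 4, 5]. Kumar and Mouchtaki [6] compute exact worst-case regret for the offline censored newsvendor and find that a few exploratory samples help greatly. In their setting the data never expire.

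**Online conformal prediction.** Adaptive conformal inference [7] controls time-average coverage. Ge, Bastani and Bastani [8] treat the case where only covered scores are revealed, and obtain high-probability validity with $\tilde O(\sqrt T)$ regret using the whole history. Adversarial sequences are treated in [9]. Liu [10] prices hard coverage constraints in set size under full feedback, using a supporting-line decomposition and empirical ranks. Our Theorem 3 uses devices of the same kind for a different cost. To our knowledge, no earlier work determines the necessary frequency of beyond-support allocations.

**Runs and multi-step Markov chains.** Our potential function comes from the classical waiting time for a run, in the spirit of Li's martingale method [11]. The logarithmic scale in Proposition 1 is that of the longest-run laws [12, 13]. Proposition 2 uses a known fact: a binary chain driven by the number of ones among its last $W$ symbols has a permutation-invariant stationary law [14, 15]. The rank argument [16] and the two-point method [17] are standard.

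## 3. PROBLEM SETUP

**Data and decision.** Residuals $r_1,r_2,\dots$ measure each job's requirement relative to a fixed point predictor. Unless stated otherwise they are i.i.d. with continuous CDF $F$. Let $\mathcal F_t$ be generated by $r_1,\dots,r_t$ and by internal randomness independent of the residuals. A *rule* chooses $\mathcal F_{t-1}$-measurable margins $Q_t\in(-\infty,+\infty]$. A round with $Q_t=+\infty$ is *open*.

**Endogenous censoring.** Round $t$ produces the record $\tilde r_t=\min(r_t,Q_t)$ and the indicator $\delta_t=\mathbf 1\{r_t\le Q_t\}$. Our constructions use only this feedback. Our lower bounds also cover rules that see the uncensored past.

Fix $W\ge2$. The *pool* consists of the last $W$ records, and its maximum is
$$M_t=\max\{\tilde r_i:\max(1,t-W)\le i<t\},\qquad M_1=-\infty .$$
Round $t$ is a *probe* if $Q_t>M_t$. If it is not a probe, then $M_{t+1}\le M_t$. A rule is *support-confined* if it makes no probe after round $W$.

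**Goal.** Let $N_T$ count the probes in rounds $1,\dots,T$. We compare the probe rate with the average coverage:
$$p_T=\frac{\mathbb E N_T}{T},\qquad C_T=\frac1T\sum_{t\le T}\Pr(r_t\le Q_t).$$
The answer involves the strictly increasing function
$$\Phi(p)=\int_0^1\min(1,pu^{-W})\,du=\frac{Wp^{1/W}-p}{W-1},\qquad 0\le p\le1 .$$
For $\alpha\in(0,1)$, define $p^*$ by $\Phi(p^*)=1-\alpha$, and put $u_*=(p^*)^{1/W}$. Then $u_*=(1-\alpha)(1-1/W)+p^*/W$. Together with $\Phi(p)\ge p^{1/W}$, this gives
$$(1-1/W)(1-\alpha)\le u_*\le1-\alpha,\qquad p^*\sim e^{-1}(1-\alpha)^W\ \text{ as }W\to\infty. \tag{1}$$

All our lower bounds rest on one inequality, which needs neither independence nor a constant window. For this lemma and Proposition 1 only, let record $i$ stay in the pool during rounds $i+1,\dots,i+W_i$, where $1\le W_1\le W_2\le\cdots$ are fixed integers.

**Lemma 1 (what one probe can buy).** *Fix $x\in\mathbb R$ and $u\in(0,1]$. Let the residuals be any process with $\Pr(r_t\le x\mid\mathcal F_{t-1})\ge u$ for all $t$. Put*
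$$A_t=\mathbf 1\{\max(Q_t,M_t)>x\},\qquad B_t=\mathbf 1\{M_t\le x<Q_t\}.$$
*For every rule and every $T$,*
$$\sum_{t\le T}u^{W_t}\,\mathbb EA_t\le\sum_{t\le T}\mathbb EB_t\le\mathbb EN_T .$$
*If $W_t\equiv W$, then also $u^W\sum_{t\le T}A_t\le N_T+o(T)$ almost surely.*

With a constant window, each probe thus pays for at most $u^{-W}$ rounds above level $x$ on average. All proofs are in Appendix A.

## 4. THE EXACT LIMITS OF THE ONLINE LOOP

### 4.1 THE COVERAGE–EXPLORATION FRONTIER

The *threshold rule* at $\theta$ sets $Q_t=+\infty$ if $M_t\le\theta$, and $Q_t=M_t$ otherwise.

**Theorem 1 (exact frontier).**

*(i) For every rule, every $T\ge1$ and every $x$,*
$$F(x)^W\cdot\frac1T\sum_{t\le T}\Pr(Q_t>x)\le p_T,\qquad\text{and}\qquad C_T\le\Phi(p_T). \tag{2}$$
*Almost surely, $\frac1T\sum_{t\le T}\delta_t\le\Phi(N_T/T)+o(1)$.*

*(ii) Let $p\in(0,1)$ and $F(\theta)^W=p$. The threshold rule at $\theta$ covers with probability at least $\Phi(p)$ at every round. It probes with probability exactly $p$ at every round $t>W$.*

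*Consequently, when $F$ is known, the least expected number of probes compatible with $C_T\ge1-\alpha$ lies in $[p^*T,\ p^*T+W]$.*

Theorem 2 of [1] follows from the case $N_T\le W$. There (2) gives $\sum_t\Pr(Q_t>x)\le W F(x)^{-W}$ whenever $F(x)>0$, so almost surely $Q_t\le x$ from some round on.

Theorem 1 also shows that leaving the support infinitely often is not enough. On almost every path with $N_T=o(T)$, the fraction of covered jobs tends to zero. A positive long-run rate below $p^*$ still misses the target.

The required rate falls quickly with the window. At $\alpha=0.05$:

| $W$ | 20 | 100 | 1500 |
|---|---|---|---|
| $p^*$ | $0.152$ | $2.2\times10^{-3}$ | $1.4\times10^{-34}$ |

### 4.2 WHICH ALLOCATION LAWS CAN BE SUSTAINED

Since $Q_t$ is independent of $r_t$, its law determines both coverage and expected over-allocation. The first inequality in (2) turns out to be the only long-run constraint on that law.

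**Theorem 2 (the probe rate of an allocation law).** *Let the residuals be i.i.d. with any CDF $F$, possibly with atoms. For a law $G$ on $(-\infty,+\infty]$, write $\bar G(x)=G((x,+\infty])$ and*
$$p(G)=\sup_{x\in\mathbb R}\bar G(x)F(x)^W .$$
*Every rule whose margins have average law $G$ over rounds $1,\dots,T$ has $p_T\ge p(G)$. Conversely, given $F$, there is a rule with $Q_t\sim G$ for all $t$ that probes with probability at most $p(G)$ at every round $t>W$.*

For continuous $F$, holding the margin at the true $(1-\alpha)$-quantile costs probe rate $(1-\alpha)^W$. This is asymptotically $e$ times the optimum. If margins cannot exceed a physical cap $c$, the best long-run coverage at probe rate $p$ is $\int_0^{F(c)}\min(1,pu^{-W})\,du$.

### 4.3 GROWING WINDOWS

Collapse does not require a bounded window.

**Proposition 1 (sharp memory criterion).** *Let $u=F(x)\in(0,1)$.*

*(i) If $\sum_tu^{W_t}=\infty$, every rule that stops probing after a fixed round almost surely has $Q_t\le x$ for all large $t$.*

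*(ii) If $\sum_tu^{W_t}<\infty$, then for each $\varepsilon>0$ some such rule keeps $Q_t>x$ for all $t$ with probability at least $1-\varepsilon$.*

For $W_t=\lceil c\log(t+1)\rceil$, the critical coverage level is therefore $e^{-1/c}$.

## 5. ESCAPING THE RATCHET AT THE OPTIMAL RATE

### 5.1 A DISTRIBUTION-FREE RULE ON THE FRONTIER

The optimal threshold depends on $F$. However, open rounds supply uncensored samples, so a rule can calibrate itself from the probes it has to make anyway. Set
$$D=\Big\lceil\frac{2W}{\alpha}\Big\rceil,\qquad n_j=2^j\Big\lceil\frac{8W^2}{\alpha^2(1-\alpha)}\Big\rceil,\qquad m_j=\lceil(n_j+1)u_*\rceil+D .$$
The *calibrated threshold rule* runs in epochs $j=0,1,\dots$ of length $L_j=n_j+W+\lceil8n_j/p^*\rceil$. In epoch $j$ it proceeds as follows.

1. While fewer than $n_j$ open rounds have occurred since round 1, play an open round. Call these rounds *forced*.
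2. Let $\theta_j$ be the $m_j$-th smallest residual among the first $n_j$ open rounds.
3. For the rest of the epoch, run the threshold rule at $\theta_j$, starting from an empty private pool.

Ties between residuals are broken by independent uniform tags.

**Theorem 3 (distribution-free optimum, to second order).**

*(i) For every $T$ and every exchangeable $(r_1,\dots,r_T)$, the calibrated threshold rule satisfies $\Pr(r_t\le Q_t)\ge1-\alpha$ at each round $1\le t\le T$, and*
$$\mathbb EN_T\le p^*T+K_\alpha W^2\log(2+p^*T),$$
*where $K_\alpha$ depends only on $\alpha$.*

*(ii) There is $c=c(\alpha,W)>0$ with the following property. If $T>W$ and a rule has $C_T\ge1-\alpha$ under i.i.d. $\mathcal N(a,1)$ residuals for every $a\in[0,2]$, then*
$$\sup_{a\in[0,2]}\mathbb E_aN_T\ge p^*T+c\log\frac{T+1}{W+1}.$$

The upper bound holds with per-round coverage and an unknown horizon. The lower bound assumes only average coverage and allows the rule to know $T$.

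### 5.2 RANDOMLY TIMED PROBES

Fix $1\le k\le W$ and $p\in(0,1)$. The *blind rule* keeps its first $W$ rounds open. Each later round is open independently with probability $p$, and otherwise $Q_t$ is the $k$-th largest record in the pool. For $k\approx\alpha W$, this is the naive quantile rule of [1] with exogenous reveals.

**Proposition 2 (exact coverage of blind probing).**

*(i) The per-round coverage is non-increasing in $t$ and converges to*
$$C(k,W,p)=1-(1-p)\int_0^1\frac{ds}{1+R(s)},$$
*where*
$$R(s)=p^k\Big(\frac{1-ps}{1-s}\Big)^{W-k+1}\frac{\Pr(\mathrm{Bin}(W,s)\ge k)}{\Pr(\mathrm{Bin}(W,ps)<k)} .$$

*(ii) $C(1,W,p)\ge p^{1/W}$. With $k=1$ and $p=(1-\alpha)^W\le4p^*$, the rule covers with probability at least $1-\alpha$ at every round, for all exchangeable residuals.*

*(iii) If $p$ is fixed, $W\to\infty$ and $k/W\to\alpha$, then*
$$C(k,W,p)\to1-(1-p)\frac{\rho-1}{\rho-p},\qquad\rho=p^{-\alpha/(1-\alpha)} .$$
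*If instead $p\to0$ as $W\to\infty$ and $k/W\to\alpha$, then $C(k,W,p)\to0$.*

Proposition 6 of [1] argues, in an idealized regenerative model, that the naive rule's shortfall depends only on $pW$ and vanishes as $pW\to\infty$. Part (iii) shows that this conclusion fails for the actual fixed-level loop. At $\alpha=0.05$ and $p=0.01$, coverage tends to about $78.5\%$ although $pW\to\infty$. The simulations in [1] have drift and a finite horizon, so they measure a different quantity.

## 6. DISCUSSION AND LIMITATIONS

- **Drift.** Our coverage guarantees assume exchangeability. Under that assumption, the probe rate needed at $W=1500$ is negligible. Rapid collapse on real traces must therefore involve more than confinement, for example drift or a margin below the pool maximum.
- **Memory.** The rule in Theorem 3 stores calibration samples older than the window. The blind rule with $k=1$ uses only the pool, and loses a factor of at most 4 that tends to $e$. We do not determine the best constant for distribution-free rules that use only the pool.
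- **Second-order constant.** The $\log T$ term is tight in $T$. Our upper and lower constants do not match in $W$.
- **Open rounds.** As in [1], $+\infty$ stands for a cap that dominates every requirement. Theorem 2 handles smaller caps when $F$ is known.

## 7. CONCLUSION

The support-confinement impossibility is the point $p=0$ on the curve $(Wp^{1/W}-p)/(W-1)$. No rule exceeds this curve, and a threshold rule attains it. Reaching it without knowing the residual law costs $\Theta(\log T)$ additional probes.

## APPENDIX A. PROOFS

Write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. For continuous $F$, independence of $Q_t$ and $r_t$ gives
$$\Pr(r_t\le Q_t)=\mathbb EF(Q_t)=\int_0^1\Pr\big(Q_t>F^{-1}(u)\big)\,du. \tag{3}$$

### Proof of Lemma 1

Let $d_t$ be the remaining lifetime of the newest record above $x$:
$$d_t=\max\{(i+W_i-t+1)^+:\ i<t,\ \tilde r_i>x\},$$
with $d_t=0$ if there is no such record. Then $d_t\le W_t$, and $M_t>x$ exactly when $d_t\ge1$. If $\tilde r_t>x$ then $d_{t+1}=W_t$. Otherwise $d_{t+1}=(d_t-1)^+$.

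Put $g(d)=1+u+\dots+u^{d-1}$, with $g(0)=0$. We claim that
$$\mathbb E[g(d_{t+1})\mid\mathcal F_{t-1}]\le g(d_t)+B_t-u^{W_t}A_t. \tag{4}$$
If $A_t=0$, then $d_t=d_{t+1}=B_t=0$ and (4) holds. Suppose $A_t=1$. The event $\tilde r_t>x$ has conditional probability at most $1-u$, and $g$ is increasing. So the left side of (4) is at most
$$(1-u)g(W_t)+u\,g((d_t-1)^+)=1+u\,g((d_t-1)^+)-u^{W_t}.$$
If $d_t\ge1$, then $1+ug(d_t-1)=g(d_t)$. If $d_t=0$, then $B_t=1$. Both cases give (4).

Sum (4) over $t$, take expectations, and use $g(d_1)=0\le g(d_{T+1})$. This proves the first inequality. The second holds because $B_t=1$ only at a probe.

For constant $W$, the martingale differences $g(d_{t+1})-\mathbb E[g(d_{t+1})\mid\mathcal F_{t-1}]$ are bounded by $W$, so their sum is $o(T)$ almost surely. Summing (4) along the path gives the last claim. ∎

### Proof of Theorem 1

*Upper bound.* Lemma 1 with $u=F(x)$ gives the first inequality in (2), which is trivial when $F(x)=0$. Substituting it into (3) gives $C_T\le\Phi(p_T)$.

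For the almost sure bound, fix $m$ and put $x_j=F^{-1}(j/m)$. Then
$$F(Q_t)\le\frac1m+\frac1m\sum_{j=1}^{m-1}\mathbf 1\{Q_t>x_j\}.$$
The pathwise part of Lemma 1 yields
$$\frac1T\sum_{t\le T}F(Q_t)\le\frac1m+\frac1m\sum_{j=1}^{m-1}\min\Big(1,\frac{N_T/T}{(j/m)^W}\Big)+o(1)\le\frac1m+\Phi(N_T/T)+o(1).$$
The last step uses that the integrand defining $\Phi$ is non-increasing in $u$. Let $m\to\infty$. Finally, $\delta_t-F(Q_t)$ is a bounded martingale difference, so its average tends to zero almost surely.

*Probe probability of the threshold rule.* Let $H_t=\max\{r_i:\max(1,t-W)\le i<t\}$ be the uncensored moving maximum, with $H_1=-\infty$. The rule always has $Q_i>\theta$, so $\tilde r_i>\theta$ exactly when $r_i>\theta$. Hence
$$\text{round }t\text{ is a probe}\iff H_t\le\theta. \tag{5}$$
For $t>W$ this event has probability $p$.

*Coverage of the threshold rule.* Fix $x\ge\theta$, and let $\sigma=\max\{s\le t:H_s\le x\}$. We claim that $Q_t>x$ exactly when $H_\sigma\le\theta$. By (5), no round in $(\sigma,t]$ is a probe.

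If $H_\sigma>\theta$, round $\sigma$ is not a probe either, so $Q_t=M_t\le M_\sigma\le H_\sigma\le x$.

If $H_\sigma\le\theta$, then $Q_\sigma=+\infty$, and we show by induction that $Q_s>x$ for $s\in(\sigma,t]$. Since $H_s>x$, some $i\in[s-W,s)$ has $r_i>x$. Since $H_\sigma\le x$, this $i$ is at least $\sigma$. Thus $Q_i>x$, and $Q_s=M_s\ge\tilde r_i>x$. This proves the claim.

The index $\sigma$ is a function of the indicators $\mathbf 1\{r_i>x\}$, $i<t$. Given these indicators, the $\min(W,\sigma-1)$ residuals defining $H_\sigma$ are i.i.d. from $F$ conditioned on $(-\infty,x]$. Therefore
$$\Pr(Q_t>x)=\mathbb E\Big[\big(F(\theta)/F(x)\big)^{\min(W,\sigma-1)}\Big]\ge\frac{p}{F(x)^W}. \tag{6}$$
For $x<\theta$ the probability is 1. By (3), coverage is at least $\Phi(p)$. Taking $p=p^*$ and using (i) gives the final assertion. ∎

### Proof of Theorem 2

Necessity follows from Lemma 1, which does not require continuity. For sufficiency, write $p=p(G)$. If $p\in\{0,1\}$, draw one margin from $G$ and keep it forever. When $p=0$ this margin is almost surely at most every residual, so only round 1 is a probe. When $p=1$ there is nothing to check. Assume now that $0<p<1$.

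*A stationary process.* Put $v=p^{1/W}$. Let $(U_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $(0,1)$. Independently, let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. with $\Pr(Z_t>z)=z^{-W}$ for $z\ge1$.

In this proof put $H_t=\max(U_{t-W},\dots,U_{t-1})$, and call $t$ a *reset* if $H_t\le v$. A reset has probability $p$. Let $\beta_t$ be the last reset at or before $t$, which exists almost surely. Define
$$Y_t=\begin{cases}Z_t,&t\text{ is a reset},\\ \min\{H_s:\beta_t<s\le t\},&\text{otherwise.}\end{cases}$$
For $v\le y<1$, we have $Y_t>y$ exactly when the last $s\le t$ with $H_s\le y$ is a reset. Conditioning as in (6) gives $\Pr(Y_t>y)=py^{-W}$. The same formula holds for $y\ge1$, by the law of $Z_t$. So $V_t=pY_t^{-W}$ is uniform on $(0,1)$.

*The rule.* Set $Q_t=\inf\{x:\bar G(x)\le V_t\}$, with $\inf\emptyset=+\infty$. Then $Q_t>x$ exactly when $\bar G(x)>V_t$. Thus $Q_t\sim G$, and $Q_t$ is a fixed non-decreasing function of $Y_t$.

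Suppose for now that $r_t=F^{-1}(U_t)$. Let $t>W$ not be a reset, and choose $i\in[t-W,t)$ with $U_i=H_t$. Then $U_i\ge Y_t$. Since $U_i>v$, we have $i\ge\beta_t$. The sequence $Y$ is non-increasing on $[\beta_t,t]$, so $Q_i\ge Q_t$.

For any $x<Q_t$ we have $pY_t^{-W}<\bar G(x)$ and $\bar G(x)F(x)^W\le p$. Hence $F(x)<Y_t\le U_i$, which means $r_i>x$. It follows that $r_i\ge Q_t$, so $M_t\ge\tilde r_i\ge Q_t$. After round $W$, only resets can therefore be probes.

*Censored feedback suffices.* The rule simulates $(Z_t)$ and $(U_t)_{t\le0}$ itself. After round $t\ge1$, it draws $U_t$ from the conditional law of a fresh uniform variable $U$ given
$$\big(\min(F^{-1}(U),Q_t),\ \mathbf 1\{F^{-1}(U)\le Q_t\}\big)=(\tilde r_t,\delta_t).$$
Given $(Z_s)$ and $(U_s)_{s<t}$, the variable $U_t$ is then uniform, and $\tilde r_t=\min(F^{-1}(U_t),Q_t)$. The margins and records thus have the joint law analysed above. ∎

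### Proof of Proposition 1

(i) Suppose there are no probes after round $n$. Lemma 1 gives $\mathbb E\sum_tu^{W_t}A_t\le n$. Since $\sum_tu^{W_t}=\infty$, almost surely $A_t=0$ for some $t>n$. From then on $Q_s\le M_s\le x$.

(ii) Choose $n'<n$ with $\sum_{i\ge n'}u^{W_i}+u^{n-n'}\le\varepsilon$. Keep the first $n$ rounds open, and then set $Q_t=M_t$. With probability at least $1-\varepsilon$, some $i\in[n',n]$ has $r_i>x$, and no $i\ge n'$ is followed by $W_i$ consecutive residuals at most $x$.

On this event, a record above $x$ at a round $i\ge n'$ keeps the margin above $x$ through round $i+W_i$. During that time another record above $x$ is made. By induction, $Q_t>x$ for all $t$. ∎

### Proof of Theorem 3(i)

*Reduction to uniform residuals.* Order the pairs (residual, tag) lexicographically. Run the rule on pairs, and allocate the first coordinate of its margin. Censored feedback determines the required comparisons, because a residual is either observed or strictly above the margin.

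Coverage of a pair implies coverage of its residual. A round that is not open allocates one of the last $W$ records, so it is not a probe. It therefore suffices to bound pair coverage and the number of open rounds. Both depend only on the ranks of the pairs, and exchangeability makes those ranks a uniform permutation. We may thus assume that the residuals are i.i.d. uniform on $(0,1)$.

*The thresholds.* Whether a round is open is decided before its residual is drawn, and there are infinitely many open rounds. Their residuals are therefore i.i.d. uniform.

Put $\epsilon_j=(D+W)/(n_j+1)\le4W/(\alpha n_j)$. By (1), $u_*\ge(1-\alpha)/2$, so the choice of $n_0$ gives $\epsilon_j\le\min(\alpha/2,\,u_*/W)$. Also
$$m_j+W-1\le(n_j+1)(u_*+\epsilon_j)<n_j+1.$$
In particular $m_j\le n_j$, and $\theta_j\sim\mathrm{Beta}(m_j,n_j+1-m_j)$. It follows that
$$\mathbb E\theta_j\ge u_*+\frac D{n_j+1},\qquad \operatorname{Var}\theta_j\le\frac1{4n_j},\qquad \mathbb E\theta_j^W=\prod_{i=0}^{W-1}\frac{m_j+i}{n_j+1+i}\le(u_*+\epsilon_j)^W .$$

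We have $(u_*+\epsilon_j)^{W-1}\le1-\alpha/2$ and $(1-\alpha/2)(D+W)\le D$. The mean value theorem then gives $\mathbb E\theta_j^W\le p^*+WD/(n_j+1)$. Hence
$$\mathbb E\,\Phi(\theta_j^W)=\frac{W\mathbb E\theta_j-\mathbb E\theta_j^W}{W-1}\ge\frac{Wu_*-p^*}{W-1}=1-\alpha. \tag{7}$$
Using $e^z\le1+2z$ on $[0,1]$, we also get
$$\mathbb E\theta_j^W\le p^*e^{W\epsilon_j/u_*}\le p^*\Big(1+\frac{16W^2}{\alpha(1-\alpha)n_j}\Big). \tag{8}$$

*Validity.* Let $\tau_j$ be the first unforced round of epoch $j$. Then $\tau_j-1$ is a bounded stopping time. Given $\mathcal F_{\tau_j-1}$, the threshold $\theta_j$ is fixed and the later residuals are i.i.d. uniform.

Fix a round $t$ in epoch $j$. Its conditional coverage is 1 if $t<\tau_j$. Otherwise it is at least $\Phi(\theta_j^W)$, by Theorem 1(ii). Now (7) gives coverage at least $1-\alpha$.

*Unforced open rounds.* The first $W$ unforced rounds of an epoch contribute at most $W$. By (5), each later round is open with conditional probability $\theta_j^W$. Since $L_j\le10n_j/p^*$, inequality (8) bounds the expected contribution of any initial part of an epoch by
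$$p^*\cdot(\text{its length})+W+\frac{160W^2}{\alpha(1-\alpha)}.$$

*Forced rounds.* Epoch 0 has $n_0$ forced rounds. Epoch $j+1$ has at most $n_{j+1}-n_j=n_j$. It has none if $S_j\ge n_j$, where $S_j$ counts the open rounds among the last $\lceil8n_j/p^*\rceil$ rounds of epoch $j$.

Those rounds all come at or after $\tau_j+W$. By (5), given $\mathcal F_{\tau_j-1}$, the count $S_j$ has mean $\mu=\lceil8n_j/p^*\rceil\theta_j^W$. Its summands at distance $W$ or more are independent, so its conditional variance is at most $2W\mu$.

If $\theta_j\ge(1-1/W)u_*$, then $\theta_j^W\ge p^*/4$ and $\mu\ge2n_j$. Chebyshev's inequality then bounds the conditional probability of $S_j<n_j$ by $8W/\mu\le4W/n_j$. A second application gives
$$\Pr\big(\theta_j<(1-1/W)u_*\big)\le\frac{W^2}{4n_ju_*^2}\le\frac{W^2}{(1-\alpha)^2n_j}.$$
So epoch $j+1$ has at most $4W+W^2/(1-\alpha)^2$ forced rounds in expectation.

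*Summation.* Since $L_j\ge2^j/p^*$, at most $1+\log_2(1+p^*T)$ epochs begin by round $T$. Each adds $O_\alpha(W^2)$ to the main term $p^*T$. ∎

### Proof of Theorem 3(ii)

*The cost of a misplaced probe.* Let $F_a$ be the CDF of $\mathcal N(a,1)$. Put $I_t=\mathbf 1\{Q_t>M_t\}$ and $\lambda=\int_{u_*}^1u^{-W}du$, so that $1-\alpha=u_*+\lambda p^*$. Define
$$\ell_t^a=\big(u_*-F_a(Q_t)\big)^++I_t\big(F_a(M_t)-u_*\big)^+,\qquad\Lambda_t(a)=\mathbb E_a\ell_t^a .$$
Sum (3) over $t\le T$ and split the integral at $u_*$. The lower part equals $u_*T-\sum_t\mathbb E_a(u_*-F_a(Q_t))^+$. For $u>u_*$, Lemma 1 gives
$$\sum_t\Pr\nolimits_a(F_a(Q_t)>u)\le u^{-W}\sum_t\mathbb E_a\big[I_t\mathbf 1\{F_a(M_t)\le u\}\big].$$
Since $u^{-W}\ge1$, the right side is at most
$$u^{-W}\mathbb E_aN_T-\sum_t\mathbb E_a\big[I_t\mathbf 1\{F_a(M_t)>u\}\big].$$
Integrating over $u\in(u_*,1)$ and using $C_T\ge1-\alpha$, we obtain
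$$\lambda\,(\mathbb E_aN_T-p^*T)\ge\sum_{t\le T}\Lambda_t(a). \tag{9}$$

*Two nearby laws.* Let $z=F_0^{-1}(u_*)$, and let $\kappa>0$ be the minimum of the standard normal density on $[z-2,z+1]$. Fix $W<t\le T$ and $a\in[0,1]$. Put
$$h=\frac1{3\sqrt t},\qquad b=a+3h,\qquad x=a+z,$$
so that $F_a(x)=F_b(x+3h)=u_*$. Let $\mathcal E$ be the event that $r_{t-W},\dots,r_{t-2}\in[x-1,x]$ and $r_{t-1}\in[x+h,x+2h]$. On $\mathcal E$ one of three cases occurs.

- If $Q_{t-1}<x+2h$, then $\ell^b_{t-1}\ge\kappa h$.
- If $Q_{t-1}\ge x+2h$ and round $t$ is a probe, then $M_t=r_{t-1}\ge x+h$, so $\ell_t^a\ge\kappa h$.
- If $Q_{t-1}\ge x+2h$ and round $t$ is not a probe, then $Q_t\le M_t\le x+2h$, so $\ell_t^b\ge\kappa h$.

Consider the laws of the internal randomness and $(r_1,\dots,r_{t-1})$ under $a$ and under $b$. Let $\nu$ be the measure whose density is the minimum of their two densities.

The two laws of the first $t-W-1$ residuals have Kullback–Leibler divergence at most $t(3h)^2/2=1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their overlap is at least $1/2$. Both one-step densities are at least $\kappa$ on $[x-1,x+2h]$. A minimum of products is at least the product of the minima, so $\nu(\mathcal E)\ge\kappa^Wh/2$.

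Both laws dominate $\nu$, and all losses are non-negative. Therefore
$$\Lambda_t(a)+\Lambda_t(b)+\Lambda_{t-1}(b)\ge\kappa h\,\nu(\mathcal E)\ge\frac{\kappa^{W+1}}{18t}.$$

*Averaging.* Integrate over $a\in[0,1]$, noting that $b\in[0,2]$, and sum over $W<t\le T$. This gives
$$3\int_0^2\sum_{t\le T}\Lambda_t(a)\,da\ge\frac{\kappa^{W+1}}{18}\log\frac{T+1}{W+1}.$$
By (9), the claim holds with $c=\kappa^{W+1}/(108\lambda)$. ∎

### Proof of Proposition 2

*(i) Monotonicity.* Each margin is a non-decreasing function of the pool, so opening an extra round can only raise later margins. If we force round $W+1$ open, the process from round 2 onward is a copy of the original delayed by one round. Coverage is therefore non-increasing in $t$. Coupling the coins in the same way shows that coverage is non-decreasing in $p$.

*Stationary law.* Fix $x$ with $s=1-F(x)\in(0,1)$. The last $W$ bits $\mathbf 1\{\tilde r_i>x\}$ form an irreducible aperiodic Markov chain. When they contain $j$ ones, the next bit is one with probability
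$$a_j=ps\quad(j<k),\qquad a_j=s\quad(j\ge k).$$
Give each word with $j$ ones the weight $w_j$. For a word whose first $W-1$ bits contain $j$ ones, the balance equation reduces to $w_ja_j=w_{j+1}(1-a_{j+1})$, whatever the last bit is. These equations are solved by
$$w_j=\Big(\frac{ps}{1-ps}\Big)^{j-k+1}\quad(j<k),\qquad w_j=p\Big(\frac s{1-s}\Big)^{j-k+1}\quad(j\ge k).$$
Summing gives $\sum_{j\ge k}\binom Wjw_j\big/\sum_{j<k}\binom Wjw_j=R(s)$. Hence $\Pr(Q_t\le x)\to(1-p)/(1+R(s))$. Equation (3) and dominated convergence give the formula.

*(ii)* For $k=1$ we have $R(s)=p((1-s)^{-W}-1)$. So $F(Q_t)^W$ converges in law to a variable $Y\in(0,1]$ with
$$\Pr(Y\le y)=\frac{(1-p)y}{p+(1-p)y},\qquad0<y<1.$$
Then $-\mathbb E\log Y=\int_0^1\Pr(Y\le y)\,dy/y=\log(1/p)$. Jensen's inequality gives $C(1,W,p)=\mathbb EY^{1/W}\ge p^{1/W}$.

By (i), this bound holds at every round. The rank reduction in the proof of Theorem 3(i) extends it to exchangeable residuals. Finally, $(1-\alpha)^W\le4p^*$ follows from (1), since $(1-1/W)^W\ge1/4$.

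*(iii)* With $\mathrm{kl}$ denoting Bernoulli relative entropy, put
$$\psi(s)=\alpha\log p+(1-\alpha)\log\frac{1-ps}{1-s}=\mathrm{kl}(\alpha,s)-\mathrm{kl}(\alpha,ps).$$
This function is strictly increasing on $(0,1)$ and vanishes at $s_0=(\rho-1)/(\rho-p)$. We have $\psi(\alpha)<0$, and $\psi(\alpha/p)>0$ whenever $\alpha/p<1$. Hence $ps_0<\alpha<s_0$.

For $s$ near $s_0$, both binomial probabilities in $R(s)$ therefore tend to 1, and $W^{-1}\log R(s)\to\psi(s)$. By the proof of (i), $1/(1+R(s))$ is non-increasing in $s$. It thus tends to 1 for all $s<s_0$ and to 0 for all $s>s_0$. Integration gives the stated limit.

That limit tends to 0 as $p\to0$. Monotonicity in $p$ gives the last claim. ∎
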